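\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{Unbiased calibration with the optimal regression variance: $4d$ additional draws suffice in any stratified design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Midzuno's scheme makes the ratio estimator unbiased by means of one special draw. We prove that in any stratified design, whatever the number of strata, $4d$ additional draws suffice to obtain non-negative weights which are exactly unbiased and exactly calibrated on $d$ auxiliary variables, with a variance never larger than that of the best difference estimator. No assumption on the population is needed, and the constant $4$ cannot be lowered below $3/2$. Up to logarithmic terms, the result extends to the generalized Midzuno method and to pivotal sampling on a balanced tree.
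\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent In the scheme of \citet{mid:52} and \citet{sen:53}, one unit drawn proportionally to size is completed by a simple random sample, and the ratio of the sample totals is unbiased. With $d$ special units, the same holds for regression estimators \citep{sin:sri:80,der:war:hsu:22}. \citet{cha:18} showed by coupling that Midzuno's scheme is asymptotically equivalent to simple random sampling when the size variable is bounded above and below, and stressed that it allows a very narrow range of inclusion probabilities. Actual surveys are stratified, often very finely, and use unequal probabilities. We ask whether Midzuno's property can be obtained for such designs with a few additional draws, and with a variance which is at most the linearization variance in \emph{every} finite population. \\

\noindent When the benchmark is multinomial sampling, a sharp answer has been given by \citet{wan:li:26}: about $d$ additional units are enough. A design with $H$ strata can be brought into that setting by treating the stratum indicators as auxiliary variables. This costs about $H$ more units, which doubles a sample with one unit per stratum. The flight phase of the cube method \citep{dev:til:04,cha:09} yields unbiased and calibrated weights with only $d$ additional units, but its variance is usually assessed through an approximation \citep{dev:til:05}. The rounding methods of \citet{ban:19} and \citet{har:24} have guaranteed bounds, which lose a factor larger than one with respect to independent selection of the units. \\

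\noindent We prove that $4d$ additional draws suffice, for any number of strata and with no loss in variance. This holds even with one draw per stratum, where the reference sample contains no pair from which the optimal regression coefficient could be estimated. We also prove that $d$ additional draws are not enough, so that no flight phase run to its end can have this property in general. The proof borrows the concave descent of \citet{age:svi:04}, and a trace argument from algorithmic discrepancy \citep{lev:ram:rot:17,ban:19}. The new step removes the constant factor which the trace argument costs. \\

\noindent Section \ref{sec:not} sets the notation, and the main theorem is in Section \ref{sec:cal}. Exponential bounds and a central limit theorem are obtained in Section \ref{sec:int}. Designs with dependent draws, including the generalized Midzuno method, are treated in Section \ref{sec:dep}. Section \ref{sec:conc} lists open questions. All proofs are in the Supplementary Material, which follows the references.

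\section{Notation and assumptions} \label{sec:not}

\noindent Each unit $k$ of a population $U$ of size $N$ carries an unknown value $y_k$ and a known vector $x_k\in\R^d$, with totals $Y$ and $X$. A reference design is given. Its vector of sample indicators is $I$, with $E(I)=\pi$, $\pi_k>0$, and $\Cov(I)=\Delta$. For $z\in\R^U$ we put
\[
\hat Y_z=\sum_{k\in U}z_k\frac{y_k}{\pi_k},\qquad \hat X_z=\sum_{k\in U}z_k\frac{x_k}{\pi_k},\qquad S_z=\{k: z_k\neq0\},
\]
so that $\hat Y_I$ is the Horvitz--Thompson estimator. Our benchmark is
\begin{equation}\label{eq:vopt}
V_{opt}=\min_{\beta\in\R^d}V\{\hat Y_I+\beta^\top(X-\hat X_I)\}.
\end{equation}
This is the variance of the difference estimator with the best coefficient, which depends on all the $y_k$. It is also the linearization variance of the optimal regression estimator \citep{mon:87}. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite, $A_+$ is the positive part of $A$, and $\|A\|$ is the Frobenius norm.

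\subsection{Calibrated versions of a design}

\noindent A \emph{calibrated version} of the design is a random vector $z\in[0,1]^U$, whose law does not depend on $y$, such that
\begin{itemize}
\item[C1:] $E(z)=\pi$;
\item[C2:] $\hat X_z=X$ almost surely;
\item[C3:] $\Cov(z)\preceq\Delta$.
\end{itemize}
Only the units of $S_z$ have to be surveyed, and their weights lie between $0$ and the design weights. By (C2), $\hat Y_z=\hat Y_z+\beta^\top(X-\hat X_z)$ for every $\beta$. Hence
\begin{equation}\label{eq:goal}
E(\hat Y_z)=Y\quad\textrm{and}\quad V(\hat Y_z)\le V_{opt}\quad\textrm{for every } y\in\R^U.
\end{equation}
In particular, if $d=1$ and $X\ne0$, the ratio $\hat Y_z/\hat X_z$ is unbiased for $Y/X$, and its variance is at most the linearization variance under the reference design. The census $z=\pi$ is always a calibrated version. The question is how small $S_z$ can be.

\subsection{Stratified designs} \label{ssec:st}

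\noindent We call the design \emph{stratified} if $U$ is partitioned into $U_1,\ldots,U_H$, and one unit is drawn independently in each $U_h$ with probabilities $\pi_k$. Then (C1) and (C3) force $\sum_{k\in U_h}z_k=1$ for each $h$. \\

\noindent This covers every design made of $H$ independent draws with finitely many outcomes. Indeed, let $U_h$ be the set of outcomes of draw $h$, and let $y_k/\pi_k$ and $x_k/\pi_k$ be the contributions of outcome $k$ to the estimators of the totals. An outcome may be a unit, a primary unit together with its subsample, or the whole sample of a stratum under an arbitrary design. Several draws with replacement in a stratum correspond to several copies of it. The size of $S_z$ is then a number of outcomes. \\

\noindent No assumption is made on $N$, $H$, $\pi$, $x$ or $y$, except in Theorem \ref{theo:clt}.

\section{Calibration procedure} \label{sec:cal}

\begin{theo}\label{theo:main}
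Every stratified design has a calibrated version $z$, taking finitely many values, such that $|S_z|\le H+4d$ almost surely.
\end{theo}

\noindent Let $P$ be the set of non-negative vectors which sum to one in each stratum. Theorem \ref{theo:main} rests on a deterministic statement.

\begin{prop}\label{prop:det}
For any $\Sigma\succeq0$ and $b\in\R^U$, there is $z\in P$ with $\hat X_z=X$ and $|S_z|\le H+4d$, such that
\begin{equation}\label{eq:det}
(z-\pi)^\top\Sigma(z-\pi)+b^\top(z-\pi)\le\tr(\Sigma\Delta).
\end{equation}
It can be computed with $O(N)$ eigendecompositions of order at most $N$.
\end{prop}

\noindent The idea is to move $z$ from $\pi$ under the calibration constraints, and to remove units as long as this does not increase the expected value of the left-hand side under stratified sampling with probabilities $z$. When no such move is left, this expectation is a quadratic function whose convex part has normalized trace at most $d$. A second descent, which loses a factor $2$ on this small part only, leaves $2d$ additional units. The loss is paid for by $2d$ further constraints, each internal to one stratum. \\

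\noindent Algorithm \ref{algo:1} turns Proposition \ref{prop:det} into a sampling scheme, by the method of \citet{bla:56}.

\begin{algorithm}[t]
\begin{enumerate}
\item Start with $b=0$ and $M=0$.
\item For $i=1,\ldots,m$, let $z^{(i)}$ be given by Proposition \ref{prop:det} for $\Sigma=M_+$ and $b$. With $u=z^{(i)}-\pi$, add $u$ to $b$ and add $uu^\top-\Delta$ to $M$.
\item Draw $z$ uniformly from the list $z^{(1)},\ldots,z^{(m)}$.
\end{enumerate}
\caption{Calibration procedure for a stratified design}\label{algo:1}
\end{algorithm}

\begin{prop}\label{prop:algo}
The output of Algorithm \ref{algo:1} satisfies (C2) and $|S_z|\le H+4d$, and
\[
\|E(z)-\pi\|^2+\big\|[E\{(z-\pi)(z-\pi)^\top\}-\Delta]_+\big\|^2\le 7H^2/m.
\]
Every limit point of its law as $m\to\infty$ is a calibrated version.
\end{prop}

\noindent The order $d$ of the cost is optimal, and stratification does make calibration more expensive than in the multinomial case.

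\begin{prop}\label{prop:low}
For any $d\ge1$, $H\ge2d$ and $\epsilon>0$, there are a stratified design and auxiliary variables for which every random $z\in\R^U$ satisfying (C1)--(C3) has $E|S_z|\ge H+(3/2-\epsilon)d$.
\end{prop}

\noindent Theorem \ref{theo:main} cannot come from a coupling which changes a few units of the reference sample. Take two equiprobable units per stratum, and let $x$ be the indicator of the first ones. The reference sample contains $H/2$ first units up to a fluctuation of order $\sqrt H$, so it differs from any calibrated $z$ in at least order $\sqrt H$ strata on average. \\

\noindent If no additional draw is allowed, we may select one unit per stratum with the probabilities $z_k$. At most $4d$ of these draws are random, which gives the following bound.

\begin{coro}\label{coro:land}
There is a design $I^*$ with one unit per stratum and inclusion probabilities $\pi$ such that $V(\hat Y_{I^*})\le V_{opt}+d\,\omega^2$ for every $y$, where $\omega$ is the largest range of the $y_k/\pi_k$ within a stratum.
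\end{coro}

\section{Interval estimation} \label{sec:int}

\noindent With a larger constant, the tails are controlled together with the variance.

\begin{theo}\label{theo:exp}
Every stratified design has a calibrated version $z$ with $|S_z|\le H+10d$ almost surely, such that
\begin{equation}\label{eq:exp}
E\,e^{t^\top(z-\pi)}\le\big\{E\,e^{2t^\top(I-\pi)}\big\}^{1/2}\quad\textrm{for every } t\in\R^U.
\end{equation}
\end{theo}

\noindent Hence every Chernoff bound for a difference estimator holds for $\hat Y_z$ with half the exponent. Let $e_k=y_k-\beta^\top x_k$ with $\beta$ optimal in (\ref{eq:vopt}), let $\tilde e_k=e_k/\pi_k-\sum_{l\in U_h}e_l$ for $k\in U_h$, and let $\tau=\max_k|\tilde e_k|$. For instance, we obtain Bernstein's inequality
\[
\Pr(|\hat Y_z-Y|\ge a)\le2\exp\left(-\frac{a^2}{4V_{opt}+4\tau a/3}\right),\qquad a>0.
\]

\noindent To obtain normality, we split the strata into $G\ge2$ groups and apply Theorem \ref{theo:exp} independently in each. The result is a calibrated version with $|S_z|\le H+10dG$. Let $\hat Y_g$ be the part of $\hat Y_z$ which comes from group $g$, and let $V_g$ be the sum of the $\pi_k\tilde e_k^2$ over this group, so that $\sum_gV_g=V_{opt}$. We use the variance estimator
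\[
\hat V=\frac{G}{G-1}\sum_{g=1}^G\left(\hat Y_g-\frac{\hat Y_z}{G}\right)^2 .
\]
Consider a sequence of populations, in which $d$ may vary, such that
\begin{itemize}
\item[H1:] $V_{opt}>0$ and $\max(\tau^2,V_1,\ldots,V_G)/V_{opt}\to0$.
\end{itemize}

\begin{theo}\label{theo:clt}
Assume (H1). Along any subsequence on which $V(\hat Y_z)/V_{opt}$ has a limit $s^2$, we have $s^2\le1$,
\[
V_{opt}^{-1/2}(\hat Y_z-Y)\longrightarrow_{\mathcal L}\mathcal N(0,s^2)\quad\textrm{and}\quad \hat V/V_{opt}\ge s^2-o_p(1).
\]
\end{theo}

\noindent When $s>0$, the normal confidence interval based on $\hat V$ is therefore asymptotically conservative. The number of groups may grow arbitrarily slowly, and (H1) involves the auxiliary variables only through the residuals.

\section{Designs with dependent draws} \label{sec:dep}

\noindent We now count additional \emph{units}, for designs whose draws are not independent. We suppose that $0<\pi_k<1$ for all $k$, and we call a unit \emph{fractional} if $0<z_k<1$. For a design of fixed size $n$, (C1) and (C3) give $\sum_kz_k=n$. Thus $|S_z|$ exceeds $n$ by at most the number of fractional units.

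\subsection{Generalized Midzuno method}

\noindent For an arbitrary design, let $\mu_1,\ldots,\mu_N$ be the eigenvalues of the correlation matrix of $I$, and put $\rho=\sum_j(1-\mu_j)_+$. This measures the number of constraints that the design imposes. It equals $0$ for Poisson sampling and $1$ for simple random sampling.

\begin{theo}\label{theo:rho}
Every design has a calibrated version with at most $4(d+\lceil\rho\rceil)$ fractional units.
\end{theo}

\noindent The generalized Midzuno method of \citet{dev:til:98} allows any inclusion probabilities with an integer sum $n$. Its sample is the complement of the sample selected by the elimination procedure of \citet{til:96} with probabilities $1-\pi_k$.

\begin{prop}\label{prop:mid}
For the generalized Midzuno method and for the elimination procedure, $\rho\le8+2\ln N$.
\end{prop}

\noindent Consequently, for any inclusion probabilities and any auxiliary variables, the variance $V_{opt}$ of the generalized Midzuno method is attained or improved by an unbiased and calibrated estimator using at most $n+4d+8\ln N+36$ units.

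\subsection{Pivotal sampling and stratified simple random sampling}

\noindent Designs which spread the sample have a large $\rho$. An example is pivotal sampling \citep{dev:til:98} on a binary tree \citep{sri:01}: the units are the leaves, and a duel takes place at each internal node. We allow a forest, with an integer sum of inclusion probabilities in each tree. The rules are recalled in Section \ref{ssec:piv}.

\begin{theo}\label{theo:piv}
Pivotal sampling on a binary forest of height $L$ has a calibrated version with at most $8dL$ fractional units.
\end{theo}

\begin{coro}\label{coro:srs}
Simple random sampling of $n_h$ units among $N_h$ in each stratum, with $n=\sum_hn_h$, has a calibrated version with
\[
|S_z|\le n+8d\lceil\log_2\max_hN_h\rceil.
\]
If $n_h$ divides $N_h$ for every $h$, it has one with $|S_z|\le n+4d$.
\end{coro}

\section{Conclusion} \label{sec:conc}

\noindent For designs made of independent draws, the linearization variance of the optimal regression estimator is an exact finite population guarantee, compatible with unbiasedness, calibration and non-negative weights. Its price is of order $d$ draws, and does not grow with the sample size or the number of strata. \\

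\noindent Three questions remain open. The best constant in Theorem \ref{theo:main} lies between $3/2$ and $4$. Algorithm \ref{algo:1} achieves (C1) and (C3) only in the limit and Theorem \ref{theo:exp} is an existence result, so a fast exact sampler is still to be found. Finally, we do not know whether $O(d)$ additional units suffice for every fixed-size design with non-positive covariances, which would remove the logarithms from Section \ref{sec:dep}.

\appendix

\section{Supplementary Material}

\subsection{Two lemmas}

\noindent Let $\K=\{u:\hat X_u=0\}$, a subspace of codimension at most $d$. We write $u^h$ for the vector equal to $u$ on $U_h$ and to zero elsewhere. A subspace $T$ is \emph{stratified} if $u\in T$ implies $u^h\in T$ for all $h$. For $z\in P$, we put $T(z)=\{u\in T:S_u\subseteq S_z\}$, which is stratified if $T$ is. Let $T_0$ be the stratified space of vectors with zero sum in each stratum. Then $\dim T_0(z)=|S_z|-H$. \\

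\noindent For $A\succeq0$, let $A^\circ$ be its block-diagonal part along the strata. Thus $u^\top A^\circ u=\sum_h(u^h)^\top Au^h$, and $A\preceq HA^\circ$. With $\delta_k$ the coordinate vectors and $z\in P$, put
\begin{equation}\label{eq:delta}
\Delta(z)=\sum_h\sum_{k\in U_h}z_k(\delta_k-z^h)(\delta_k-z^h)^\top=\diag(z)-\sum_hz^h(z^h)^\top,
\end{equation}
so that $\Delta(\pi)=\Delta$, and
\[
v_A(z)=\tr\{A\Delta(z)\}=\sum_kA_{kk}z_k-z^\top A^\circ z\ge0.
\]

\noindent In order to prove Theorem \ref{theo:exp} at the same time, we carry an additional function $\Phi$. It is zero for Theorem \ref{theo:main}. For $t\in\R^U$, let
\[
\Phi_t(z)=\prod_h\Big(\sum_{k\in U_h}z_ke^{2t_k}\Big)^{1/2},
\]
and let $\Phi=\sum_j\alpha_j\Phi_{t_j}$ be a finite, possibly empty, sum with $\alpha_j>0$. For $k\in U_h$, put $a_{jk}=e^{2t_{jk}}/\sum_{l\in U_h}z_le^{2t_{jl}}$, and let $Q_z=\frac18\sum_j\alpha_j\Phi_{t_j}(z)a_ja_j^\top\succeq0$. Differentiation gives
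\begin{equation}\label{eq:hess}
\frac12\frac{d^2}{ds^2}\Phi(z+su)\Big|_{s=0}=u^\top(Q_z-2Q_z^\circ)u.
\end{equation}

\begin{lem}\label{lem:desc}
Let $q\in P$, let $T\subseteq T_0$ be stratified, and let $A\succeq0$, $c\in\R^U$ and $\lambda\in\{1,2\}$. Put
\[
\Psi(z)=(z-q)^\top A(z-q)+c^\top(z-q)+\lambda v_A(z)+\Phi(z).
\]
There is $z\in P$ with $z-q\in T\cap\K$ and $\Psi(z)\le\Psi(q)$, such that every non-zero $u\in T(z)\cap\K$ satisfies
\begin{equation}\label{eq:stuck}
u^\top(A+Q_z)u\ \ge\ u^\top(\lambda A^\circ+2Q_z^\circ)u\ >\ 0.
\end{equation}
If $\Phi=0$, such a point is reached in at most $N$ moves, each requiring one eigendecomposition.
\end{lem}

\begin{proof}
Among the minimizers of $\Psi$ on the polytope $P\cap\{q+(T\cap\K)\}$, take $z$ with the smallest support. Let $u\in T(z)\cap\K$ be non-zero. The values of $s$ for which $z+su$ is in the polytope form a compact interval with $0$ in its interior, and the support is strictly smaller at both ends. The second derivative of $\Psi$ along $u$ is non-negative at $z$. By (\ref{eq:hess}), this is the first inequality.

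If the middle term of (\ref{eq:stuck}) vanished, we would have $Au^h=0$ and $a_j^\top u^h=0$ for all $h$ and $j$. Then $\Psi$ would be affine along the segment, hence constant, contradicting the minimality of the support.

If $\Phi=0$, we may instead start at $q$ and look for a non-zero $u\in T(z)\cap\K$ with $u^\top Au\le\lambda u^\top A^\circ u$. Since $\Psi$ is concave along $u$, one end of the segment has a value no larger than $\Psi(z)$, and we move there. Each move reduces the support. When no such $u$ is left, (\ref{eq:stuck}) holds, because $u^\top Au>0$ implies $u^\top A^\circ u>0$.
\end{proof}

\noindent Let $F$ be a stratified subspace and $B\succeq0$ a block-diagonal matrix. Put $J=B^{1/2}$ and $W=JF$, which is stratified. For any $M\succeq0$ whose kernel contains that of $B$, let $[M]$ be the symmetric operator on $W$ defined by
\[
(Ju)^\top[M](Ju)=u^\top Mu,\qquad u\in F.
\]
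In particular $[B]=\Id$, the identity of $W$, and $[M^\circ]$ is block-diagonal. Computing in an orthonormal basis of $W$ whose vectors are each supported in one stratum, we see that $\tr[M]=\tr[M^\circ]$.

\begin{lem}\label{lem:trace}
Let $A\succeq0$ with $A^\circ\preceq B$. Suppose that $u^\top Au\ge\lambda u^\top Bu>0$ for every non-zero $u\in F\cap\K$.
\begin{itemize}
\item[(a)] If $\lambda=2$, then $\dim F\le2d$.
\item[(b)] If $\lambda=1$, then $\tr([A]-\Id)_++\tr[B-A^\circ]\le d$.
\end{itemize}
\end{lem}

\begin{proof}
The map $J$ is injective on $F\cap\K$. So the number $m$ of eigenvalues of $[A]$ which are at least $\lambda$ satisfies $m\ge\dim F-d$. The other eigenvalues are non-negative, and
\[
\tr[A]=\tr[A^\circ]=\dim W-\tr[B-A^\circ]\le\dim F-\tr[B-A^\circ].
\]
For (a), we get $2(\dim F-d)\le\tr[A]\le\dim F$. For (b), we use $\tr([A]-\Id)_+\le\tr[A]-m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}

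\noindent Let $f(z)$ be the left-hand side of (\ref{eq:det}). We prove, for any $\Phi$ as above, that some $z\in P$ with $z-\pi\in\K$ satisfies
\begin{equation}\label{eq:gen}
f(z)+\Phi(z)\le\tr(\Sigma\Delta)+\Phi(\pi),
\end{equation}
with $|S_z|\le H+4d$ if $\Phi=0$, and $|S_z|\le H+10d$ in general.

\paragraph{Step 1: descent without loss.} Apply Lemma \ref{lem:desc} from the point $\pi$, with $T=T_0$, $A=\Sigma$, $c=b$ and $\lambda=1$. We get $q\in P$ with $q-\pi\in\K$ and
\begin{equation}\label{eq:s1}
f(q)+v_\Sigma(q)+\Phi(q)\le\tr(\Sigma\Delta)+\Phi(\pi).
\end{equation}
Take $F=T_0(q)$ and $B=\Sigma^\circ+2Q_q^\circ$, and define $J$, $W$ and $[\cdot]$ accordingly. Operators on $W$ are extended by zero on $W^\perp$. Put
\[
D=[2Q_q^\circ],\qquad\Lambda=([\Sigma+Q_q]-\Id)_++D.
\]
Then $D$ is block-diagonal, $[\Sigma^\circ]=\Id-D\succeq0$, and
\[
[\Sigma]-[\Sigma^\circ]\preceq[\Sigma+Q_q]-\Id+D\preceq\Lambda.
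\]
By (\ref{eq:stuck}), Lemma \ref{lem:trace}(b) applies to $\Sigma+Q_q$. It gives $\tr(\Lambda-D)+\frac12\tr D\le d$. Hence $\tr\Lambda\le2d$, and $\tr\Lambda\le d$ if $\Phi=0$.

The function $f+v_\Sigma$ is quadratic, with quadratic part $\Sigma-\Sigma^\circ$. Let $c_1$ be its gradient at $q$. For $z=q+u\in P$ with $u\in F$, we obtain
\begin{equation}\label{eq:exp1}
f(z)\le f(q)+v_\Sigma(q)+c_1^\top u+(Ju)^\top\Lambda(Ju)-v_\Sigma(z).
\end{equation}
Put $C(z)=J\Delta(z)J\succeq0$. For such $z$, the vectors $\delta_k-z^h$ which have a positive coefficient in (\ref{eq:delta}) belong to $F$. So $C(z)$ is a block-diagonal operator on $W$, and
\begin{equation}\label{eq:vc}
v_\Sigma(z)=\tr\{\Sigma^\circ\Delta(z)\}=\tr\{(\Id-D)C(z)\}.
\end{equation}

\paragraph{Step 2: constraints inside the strata.} We choose a block-diagonal orthogonal projector $\Pi_0$ on $W$, of rank $r_0$, a number $\gamma>0$ and an integer $r\ge0$, such that
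\begin{equation}\label{eq:choice}
\Id-D\succeq\gamma(\Id-\Pi_0)\quad\textrm{and}\quad2\tr\{\Lambda(\Id-\Pi_0)\}\le\gamma r.
\end{equation}
\begin{itemize}
\item If $\Phi=0$, then $D=0$. We take $\Pi_0=0$, $\gamma=1$ and $r=2d$.
\item Otherwise, let $\Pi_0$ project on the eigenspaces of $D$ with eigenvalue larger than $1/2$. Then $r_0/2\le\tr(D\Pi_0)\le\tr(\Lambda\Pi_0)\le2d$. We take $\gamma=1/2$ and $r=8d-2r_0$.
\end{itemize}
Thus $r_0+r=2d$ in the first case, and $r_0+r\le8d$ in the second.

The compression of $C(q)$ to $(\Id-\Pi_0)W$ is block-diagonal. It therefore has an orthonormal eigenbasis whose vectors are each supported in one stratum. Let $\Pi_1$ project on $r$ of these vectors with the largest eigenvalues, or on all of them if there are fewer than $r$. Let $\sigma$ be the largest remaining eigenvalue, with $\sigma=0$ if none remains. With $\Pi_2=\Id-\Pi_0-\Pi_1$, we have
\begin{equation}\label{eq:sigma}
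\tr\{\Pi_1C(q)\}\ge r\sigma\quad\textrm{and}\quad\Pi_2C(q)\Pi_2\preceq\sigma\Pi_2.
\end{equation}
The space $T=\{u\in F:\Pi_0Ju=\Pi_1Ju=0\}$ is stratified, and has codimension at most $r_0+r$ in $F$.

By (\ref{eq:delta}), the function $u\mapsto\tr\{\Pi_1C(q+u)\}$ is the sum of an affine function and of $-\sum_h\|\Pi_1Ju^h\|^2$. The latter vanishes on $T$. From (\ref{eq:vc}), (\ref{eq:choice}) and (\ref{eq:sigma}), there is a vector $c_2$ such that, for all $z=q+u\in P$ with $u\in T$,
\[
v_\Sigma(z)\ge\gamma\tr\{\Pi_1C(z)\}\ge\gamma r\sigma+c_2^\top u.
\]
Put $A=J\Pi_2\Lambda\Pi_2J\succeq0$ and $c=c_1-c_2$. For $u\in T$ we have $\Pi_2Ju=Ju$, so (\ref{eq:exp1}) becomes
\begin{equation}\label{eq:exp2}
f(z)\le f(q)+v_\Sigma(q)-\gamma r\sigma+c^\top u+u^\top Au.
\end{equation}
Moreover, by (\ref{eq:sigma}) and (\ref{eq:choice}),
\begin{equation}\label{eq:loss}
2v_A(q)=2\tr\{\Lambda\Pi_2C(q)\Pi_2\}\le2\sigma\tr(\Lambda\Pi_2)\le\gamma r\sigma.
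\end{equation}

\paragraph{Step 3: descent with a factor two.} Apply Lemma \ref{lem:desc} from the point $q$, with these $T$, $A$ and $c$, and with $\lambda=2$. Since $v_A\ge0$, the resulting point $z=q+u$ satisfies
\[
c^\top u+u^\top Au+\Phi(z)\le2v_A(q)+\Phi(q).
\]
Together with (\ref{eq:exp2}), (\ref{eq:loss}) and (\ref{eq:s1}), this proves (\ref{eq:gen}). Also $z-\pi\in\K$.

By (\ref{eq:stuck}), Lemma \ref{lem:trace}(a) applies to the space $T(z)$, the matrix $A+Q_z$ and its block-diagonal part. So $\dim T(z)\le2d$. Since $S_z\subseteq S_q$, we have $T_0(z)\subseteq F$, and $T(z)=T\cap T_0(z)$ has codimension at most $r_0+r$ in $T_0(z)$. Therefore
\[
|S_z|-H=\dim T_0(z)\le2d+r_0+r,
\]
which is at most $4d$ if $\Phi=0$, and at most $10d$ in general. For $\Phi=0$, the construction consists of two descents and $O(1)$ further eigendecompositions. \qed

\subsection{Proofs of Proposition \ref{prop:algo}, Theorem \ref{theo:main} and Corollary \ref{coro:land}}

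\noindent Consider one iteration of Algorithm \ref{algo:1}, and put $\Gamma=uu^\top-\Delta$. The norm of the positive part of a matrix is its distance to the cone of negative semi-definite matrices. As $M-M_+$ lies in this cone, $\|(M+\Gamma)_+\|\le\|M_++\Gamma\|$. By (\ref{eq:det}), $b^\top u+\tr(M_+\Gamma)\le0$. Hence
\[
\|b+u\|^2+\|(M+\Gamma)_+\|^2\le\|b\|^2+\|M_+\|^2+\|u\|^2+\|\Gamma\|^2.
\]
We have $\|u\|^2\le2H$ and $\|\Gamma\|^2\le\|u\|^4+\|\Delta\|^2\le4H^2+H$. So $\|b\|^2+\|M_+\|^2\le7H^2m$ after $m$ iterations, and division by $m^2$ gives the stated bound. \\

\noindent The set $\{z\in P:\hat X_z=X,\ |S_z|\le H+4d\}$ is compact. The laws of the output thus have weak limit points, which are carried by this set and satisfy (C1) and (C3). By Carath\'eodory's theorem, the same first and second moments are obtained with finitely many points of the set. This proves Proposition \ref{prop:algo} and Theorem \ref{theo:main}. \\

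\noindent For Corollary \ref{coro:land}, we have $E(I^*\mid z)=z$. Given $z$, at most $4d$ strata contribute to the variance, each by at most $\omega^2/4$. Hence $V(\hat Y_{I^*})\le V(\hat Y_z)+d\omega^2$, and we conclude by (\ref{eq:goal}). \qed

\subsection{Proof of Proposition \ref{prop:low}}

\noindent Take two units of probability $1/2$ in each stratum, and let $s_h$ be the difference of the two coordinates of $z$ in stratum $h$. Their sum is one by (C1) and (C3). So the stratum has one unit in $S_z$ if $|s_h|=1$, and two otherwise. Also $E(s)=0$ and $\Cov(s)\preceq\Id$. \\

\noindent Fix $0<a<1$, and choose $x$ such that $\hat X_z=(s_{2j}-as_{2j-1})_{j\le d}$. Then $X=0$, and (C2) reads $s_{2j}=as_{2j-1}$. Therefore
\[
(1+a^2)^2E(s_{2j-1}^2)=V(s_{2j-1}+as_{2j})\le1+a^2.
\]
At most one of the strata $2j-1$ and $2j$ has a single unit in $S_z$. This requires $|s_{2j-1}|\ge1$, which has probability at most $1/(1+a^2)$. Hence $E|S_z|\ge H+d\{2-1/(1+a^2)\}$, and we take $a$ close to $1$. \qed

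\subsection{Proof of Theorem \ref{theo:exp}}

\noindent Let $P'=\{z\in P:\hat X_z=X,\ |S_z|\le H+10d\}$, and fix $t_1,\ldots,t_m\in\R^U$. As the law of $z$ ranges over all laws on the compact set $P'$, the triple
\[
\Big(E(z-\pi),\ \ E\{(z-\pi)(z-\pi)^\top\}-\Delta,\ \ \{Ee^{t_j^\top z}-\Phi_{t_j}(\pi)\}_{j\le m}\Big)
\]
ranges over a compact convex set. Suppose that this set misses the closed convex cone $\{0\}\times\{M\preceq0\}\times(-\infty,0]^m$. Strict separation then gives $b$, $\Sigma\succeq0$ and $\alpha_j\ge0$ such that
\[
f(z)+\sum_j\alpha_je^{t_j^\top z}>\tr(\Sigma\Delta)+\sum_j\alpha_j\Phi_{t_j}(\pi)\quad\textrm{for all } z\in P'.
\]
But $e^{t^\top z}\le\Phi_t(z)$ on $P$ by Jensen's inequality, so this contradicts (\ref{eq:gen}). \\

\noindent Since $\Phi_t(\pi)=\{Ee^{2t^\top I}\}^{1/2}$, some law on $P'$ satisfies (C1), (C3), and (\ref{eq:exp}) at $t_1,\ldots,t_m$. These conditions are closed in the weakly compact set of laws on $P'$. By the finite intersection property, one law satisfies them for all $t$. \qed

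\subsection{Proof of Theorem \ref{theo:clt}}

\noindent Let $Y_g$ be the total of $y$ in group $g$. By calibration within the group, $\xi_g=\hat Y_g-Y_g$ is the sum of the $\tilde e_k(z_k-\pi_k)$ over this group. The $\xi_g$ are independent and centred, and $E(\xi_g^2)\le V_g$. In particular $s^2\le1$. \\

\noindent Put $\eta=\max(\tau^2,V_1,\ldots,V_G)$ and $a=1/(2\sqrt\eta)$. From (\ref{eq:exp}) and $e^w\le1+w+w^2$ for $|w|\le1$, we get $Ee^{\pm a\xi_g}\le e^{2a^2V_g}\le1+4a^2V_g$. As $w^4/24\le\cosh w-1$, it follows that $E(\xi_g^4)\le384\,\eta V_g$. By (H1), $\sum_gE(\xi_g^4)=o(V_{opt}^2)$. Lyapunov's theorem gives the limit law, and Chebyshev's inequality gives $\sum_g\xi_g^2/V_{opt}\to s^2$ in probability. \\

\noindent Let $\nu_g=Y_g-Y/G$ and $\bar\xi=\sum_g\xi_g/G$. Then
\[
\hat V\ge\sum_g\xi_g^2-G\bar\xi^2+\|\nu\|^2+2\nu^\top\xi\ge\sum_g\xi_g^2-G\bar\xi^2-\frac{(\nu^\top\xi)^2}{\|\nu\|^2},
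\]
where the last term is omitted if $\nu=0$. Each of the two subtracted terms has expectation at most $\eta=o(V_{opt})$. \qed

\subsection{Proof of Theorem \ref{theo:rho}}

\noindent We regard each of $m$ independent Bernoulli variables as a stratum with two outcomes. Theorem \ref{theo:main} then gives the following statement.

\begin{lem}\label{lem:ber}
For any $p\in[0,1]^m$ and any $d$ affine functions on $\R^m$, there is a random $\theta\in[0,1]^m$, taking finitely many values, such that $E(\theta)=p$, $\Cov(\theta)\preceq\diag\{p_i(1-p_i)\}$, the $d$ functions take the same values at $\theta$ as at $p$, and at most $4d$ coordinates of $\theta$ are outside $\{0,1\}$.
\end{lem}

\noindent Let $\Omega=\diag\{\pi_k(1-\pi_k)\}$, and write $\Omega^{-1/2}\Delta\Omega^{-1/2}=\sum_j\mu_ju_ju_j^\top$ in an orthonormal basis. By systematic sampling, draw a set $\mathcal J$ of at most $\lceil\rho\rceil$ indices with $\Pr(j\in\mathcal J)=(1-\mu_j)_+$. Given $\mathcal J$, draw $z$ by Lemma \ref{lem:ber} with $p=\pi$, keeping fixed $\hat X_z$ and $u_j^\top\Omega^{-1/2}z$ for $j\in\mathcal J$. There are at most $4(d+\lceil\rho\rceil)$ fractional units, and (C1) and (C2) hold. \\

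\noindent The conditional covariance of $\Omega^{-1/2}z$ is $\preceq\Id$ and vanishes on the $u_j$, $j\in\mathcal J$. It is therefore $\preceq\Id-\sum_{j\in\mathcal J}u_ju_j^\top$. The conditional mean does not depend on $\mathcal J$, so $\Cov(\Omega^{-1/2}z)\preceq\sum_j\min(1,\mu_j)u_ju_j^\top$. This implies (C3). \qed

\subsection{Proof of Proposition \ref{prop:mid}}

\noindent Taking the complement of the sample does not change the correlation matrix, so we consider the elimination procedure. For $n\le i\le N$, let $\pi_k(i)=\min(1,t_i\pi_k)$, with $t_i$ chosen so that these numbers sum to $i$; thus $t_n=1$. Starting from $S_N=U$, the sample $S_i$ is obtained by removing one unit from $S_{i+1}$. Unit $k$ is removed with probability $r_{ki}=1-\pi_k(i)/\pi_k(i+1)$. These probabilities sum to one over $S_{i+1}$, and $S_i$ has inclusion probabilities $\pi_k(i)$ \citep{til:96}. For $k\ne l$, the joint inclusion probability is $\pi_{kl}=\prod_i(1-r_{ki}-r_{li})$. With $o_{ki}=\pi_k(i+1)/\pi_k(i)-1$, this reads
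\[
\frac{\pi_{kl}}{\pi_k\pi_l}=\prod_{i=n}^{N-1}(1-o_{ki}o_{li}).
\]
Let $A_i=\{k:\pi_k(i)<1\}$, which decreases with $i$, and let $o_i=t_{i+1}/t_i-1$. We have $0\le o_{ki}\le o_i$, with $o_{ki}=o_i$ on $A_{i+1}$ and $o_{ki}=0$ outside $A_i$. Moreover $o_{ki}$ is a non-increasing function of $\pi_k$, and
\begin{equation}\label{eq:o}
\sum_k\pi_ko_{ki}=\frac1{t_i},\qquad\sum_io_{ki}\le\prod_i(1+o_{ki})-1=\frac{1-\pi_k}{\pi_k}.
\end{equation}

\noindent The number $|S_i\cap A_i|$ is not random. Let $j$ be the smallest $i\ge n$ for which it is at most one. For $i\le j-2$, two units of $S_{i+1}$ have removal probability $o_i/(1+o_i)$, so $o_i\le1$. Hence $\gamma_i=\prod_{n\le s<i}(1-o_s^2)$ lies in $[0,1]$ for $i\le j-1$. The product of the factors $1-o_{ki}o_{li}$ over $i\ge j$ is $0$ if both $k$ and $l$ are in $A_j$, since they cannot both be in $S_j$, and it is $1$ otherwise. Telescoping gives, for $k\ne l$,
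\[
1-\frac{\pi_{kl}}{\pi_k\pi_l}=c_{kl},\qquad\textrm{where}\quad c_{kl}=\sum_{i=n}^{j-1}\gamma_io_{ki}o_{li}+\gamma_j\mathbf 1(k,l\in A_j).
\]
The same formula defines $c_{kk}$. It equals $1$ for $k\in A_j$, and is a sum of non-negative terms otherwise. \\

\noindent Put $w_k=\{\pi_k/(1-\pi_k)\}^{1/2}$. The matrix $M=\Id-\Omega^{-1/2}\Delta\Omega^{-1/2}$ has zero diagonal and off-diagonal entries $w_kw_lc_{kl}$. Therefore $M\preceq(w_kw_lc_{kl})_{k,l}=B_0+B_1$, where $B_0\succeq0$ collects the terms with $i\le j-2$, and $B_1$ has rank at most two. The eigenvalues of $M$ are at most one, so Weyl's inequalities give
\[
\rho=\tr M_+\le2+\tr B_0\le2+\sum_kw_k^2\sum_{i\le j-2}o_{ki}^2.
\]
By (\ref{eq:o}), the units with $\pi_k\le1/2$ contribute at most
\[
2\sum_{i\le j-2}\frac{o_i}{t_i}=2\sum_{i\le j-2}(1+o_i)\left(\frac1{t_i}-\frac1{t_{i+1}}\right)\le4.
\]
Rank the other units by increasing $\pi_k$. If $k$ has rank $m$, monotonicity and the first part of (\ref{eq:o}) give $o_{ki}\le2/m$. By the second part, $k$ contributes at most $2/m$. Altogether, $\rho\le6+2(1+\ln N)$. \qed

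\subsection{Proofs of Theorem \ref{theo:piv} and Corollary \ref{coro:srs}} \label{ssec:piv}

\noindent Let $\alpha_v$ be the fractional part of the sum of the $\pi_k$ below node $v$. Each leaf sends its own unit upwards. An internal node $v$ with children $a$ and $b$ receives two units, sends one upwards, and retains the other.
\begin{itemize}
\item If $\alpha_a+\alpha_b<1$, it sends the unit received from $a$ with probability $p_v=\alpha_a/(\alpha_a+\alpha_b)$, read as $1/2$ if both vanish. The retained unit is rejected.
\item Otherwise, it does so with probability $p_v=(1-\alpha_a)/(2-\alpha_a-\alpha_b)$. The retained unit is selected.
\end{itemize}
The unit sent by a root is rejected. The $p_v$ are not random, and the choices are independent Bernoulli variables $\varepsilon_v$. \\

\noindent For $\theta$ with coordinates $\theta_v\in[0,1]$, put $c_k=\delta_k$ at the leaves and, at the internal nodes,
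\[
c_v=\theta_vc_a+(1-\theta_v)c_b,\qquad\ell_v=c_a+c_b-c_v.
\]
Let $\zeta(\theta)$ be the sum of the $\ell_v$ over the nodes which select. Then $I=\zeta(\varepsilon)$. Group the nodes into $L$ layers by height. No node is an ancestor of another node in its layer, so $\zeta$ is affine in each layer $\theta^{(l)}$ when the other layers are fixed. In particular $\zeta(p)=\pi$, and $\zeta(\theta)\in[0,1]^U$. \\

\noindent Draw $\theta^{(1)},\ldots,\theta^{(L)}$ in turn, independently of $\varepsilon$. Given the earlier layers, $\theta^{(l)}$ is drawn by Lemma \ref{lem:ber}, with mean $p^{(l)}$, so as to keep fixed the value of $\hat X$ at $\zeta(\theta^{(<l)},\theta^{(l)},p^{(>l)})$. Then $z=\zeta(\theta)$ satisfies (C2). \\

\noindent Fix $t\in\R^U$. Given $\theta^{(<l)}$ and $\varepsilon^{(>l)}$, the function $t^\top\zeta(\theta^{(<l)},\cdot,\varepsilon^{(>l)})$ is affine. Replacing $\varepsilon^{(l)}$ by $\theta^{(l)}$ therefore keeps its mean, and does not increase its second moment. Doing this for $l=1,\ldots,L$ proves (C1) and (C3). \\

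\noindent At most $4dL$ nodes have $0<\theta_v<1$. A unit moves deterministically until it meets such a node, and it cannot be fractional unless it meets one. Each such node is the first one met by at most two units, one through each child. Hence at most $8dL$ units are fractional, which proves Theorem \ref{theo:piv}. \\

\noindent For Corollary \ref{coro:srs}, place the units of each stratum in uniformly random order on the leaves of a binary tree of height $\lceil\log_2N_h\rceil$. By symmetry, pivotal sampling then selects a stratified simple random sample. Given the order, its mean is $\pi$, so $\Delta$ is the average of the conditional covariance matrices. We apply Theorem \ref{theo:piv} conditionally on the order, and average. If $n_h$ divides $N_h$, we instead split each stratum at random into $n_h$ groups of equal size, draw one unit per group, and apply Theorem \ref{theo:main} conditionally on the groups. \qed

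\end{document}
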